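\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath, amsthm, amssymb, natbib}
\usepackage{algorithm, algpseudocode}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Cal}{\mathrm{Cal}}
\newcommand{\Lhat}{\widehat{L}}
\newcommand{\avg}{\frac{1}{m}\sum_{i=1}^m}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{On Sparse Data Thinning for Validating Small Area Estimators\\ under Every Lipschitz Loss}
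\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A census lets an analyst score small area estimates by any criterion. Data thinning offers a substitute, but it is built around squared error and it scores a model fitted to degraded data. We show that neither restriction is necessary. Suppose that there are $m$ independent Gaussian direct estimates with fixed unknown means and known variances, scaled to be at most one. Given up to $\exp(m^{1/4})$ arbitrary measurable estimators, we construct one predictive distribution per area from $R$ refits of each estimator, without specifying a prior or a loss. If the means and estimates lie in $[-m^{1/20},m^{1/20}]$, two guarantees hold simultaneously for all losses that are 1-Lipschitz in each argument. The distributions report the realized loss of every full-data fit, and their Bayes decisions do as well as the best candidate. Both hold up to an error whose root mean square is $O(R^{-1/2}+(\log m)^{-1/2})$. For a Lipschitz loss fixed in advance, validation and selection need no bound on the range. This also yields intervals whose realized coverage across areas is guaranteed with high probability. Under absolute error, both terms of the rate are minimax optimal for validation, and the logarithmic term is optimal for competing with the best candidate. The method thins a sparse random set of areas, deconvolves their test components, and restores the data in stages. The results concern large $m$, and the constants are not optimized.
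\end{abstract}

\section{Introduction}

Small area estimation (SAE) supplies the local figures on which funding formulas and targeted programs depend. One set of estimates usually serves many users, who care about different mistakes. A funding agency cares about absolute misallocation, a health ministry about underestimating need, and a statistical office about how many of its intervals miss. Such goals can favor different estimators \citep{shen1998}. With a census, each user could score the published estimates by their own criterion.

\citet{kawano2026} studied what can be done without a census, using only area-level summaries. They use data thinning to estimate the mean squared error (MSE) of any estimator. The estimate is unbiased for the MSE of a fit to noisier data, and they call the difference from the full-data MSE the \emph{thinning gap}. They show for the Fay--Herriot model that narrowing the gap eventually inflates the variance. They also note that the procedure does not target the error on the dataset at hand, and they suggest area-specific thinning fractions as a direction for further work.

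We take up the larger question behind that study. How much of a census-based evaluation can be recovered from the survey alone?

\subsection{Existing Approaches and Their Pitfalls}

Three limitations separate current methods from a census.
\begin{itemize}
\item \textbf{A prescribed loss (A):} The method relies on the algebra of squared error or a close relative.
\item \textbf{A different target (B):} The method scores a fit to reduced data, or an average over hypothetical surveys, in place of the published estimates.
\item \textbf{Conditions on the estimator (C):} The guarantee needs linearity, smoothness, stability or separability across areas.
\end{itemize}

Data thinning \citep{neufeld2024}, the coupled bootstrap \citep{oliveira2024} and antithetic randomization \citep{liu2024,chattopadhyay2026} apply to arbitrary estimators, subject to (A) and (B). Their full-data limits involve (C). Design-based cross-validation \citep{dong2026,kawano2026b} uses unit-level records and concerns squared error (A). Stein's unbiased risk estimate can track the realized loss \citep{bellec2021} and support model averaging \citep{barnhard2026}, and wild refitting bounds the realized error from above \citep{wainwright2025}. These are subject to (A) and (C).

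Other criteria have been treated for special estimators (C). Compound decision theory \citep{robbins1951} allows general losses, with separable rules as the benchmark. \citet{armstrong2022} obtain average coverage for intervals around shrinkage estimators from moment constraints. For a \emph{constant} estimator, validation under absolute error amounts to estimating an $\ell_1$ norm \citep{lepski1999}. With unbounded means, the minimax error in that problem has order $(\log m)^{-1/2}$ \citep{cai2011}. The same rate governs Gaussian deconvolution in Wasserstein distance \citep{dedecker2013}. These are the closest rate results to ours.

For learning from i.i.d.\ samples, the outlook without (C) is often negative. Cross-validation need not track the error of the fitted model \citep{bates2024}, and there are impossibility theorems for assumption-free evaluation \citep{gastpar2024,luo2024}. See \citet{feldman2026} for a general treatment of data-dependent targets in that setting.

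\subsection{Sparse Thinning for Area-level SAE Models}

We remove (A)--(C) together in the Gaussian area-level model with known variances. Errors below are in units of the largest standard error, and there may be up to $\exp(m^{1/4})$ candidate estimators.

Our main result, Theorem~\ref{thm:all}, assumes that the means and estimates are at most $m^{1/20}$ in absolute value. It produces distributions $Q_1,\dots,Q_m$ that can be used like marginal posteriors, although the means are fixed and no model is assumed. For every 1-Lipschitz loss at once, expected losses under the $Q_i$ approximate the realized losses of the full-data fits. Minimizing expected loss under the $Q_i$ does nearly as well as whichever candidate a census would have chosen. The loss may be selected after the $Q_i$ are published. With $R$ refits of each candidate, the error has order
\begin{equation}\label{eq:rate}
\frac{1}{\sqrt R}+\frac{1}{\sqrt{\log m}} .
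\end{equation}
Theorem~\ref{thm:fixed} drops the range restriction when the loss is fixed in advance. Theorem~\ref{thm:lower} shows that \eqref{eq:rate} is the minimax rate for validation under absolute error. An arbitrary estimator is therefore no harder to validate, in rate, than a constant one. A number of refits of order $\log m$ is necessary and sufficient to reach that rate.

Several ingredients are borrowed. Correcting a forecast along its most violated test, with a squared-distance potential, is the method of multicalibration \citep{hebert2018}. The passage from calibration to good decisions under many losses is omniprediction \citep{gopalan2022,gopalan2023}. Stopping at a random stage recalls progressive validation \citep{blum1999} and the pinning argument of \citet{montanari2008}. Our test statistic is a deconvolution estimator in the style of \citet{stefanski1990}.

Multicalibration ordinarily uses observed outcomes and competitors that are fixed before those outcomes are seen. Here no true mean is ever observed, and every competitor has seen all the data. Sparse thinning addresses both difficulties. It perturbs $o(\sqrt m)$ areas, which is too few to change the distribution of the survey noticeably but enough for deconvolution.

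Section~\ref{sec:background} reviews the setting. Section~\ref{sec:calibration} develops sparse thinning and proves a calibration theorem. Section~\ref{sec:loss} applies it to validation, decisions and intervals. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:discussion} discusses limitations.

\section{Background}\label{sec:background}

\subsection{Small Area Estimation and Realized Loss}

For areas $i=1,\dots,m$ we observe a direct estimate $y_i\sim N(\theta_i,d_i)$ of a fixed mean $\theta_i$. An \emph{estimator} is any measurable map from $y=(y_1,\dots,y_m)$ to $\Real^m$. It may be a Fay--Herriot fit \citep{fay1979}, or a whole pipeline that includes model search and tuning. A randomized estimator is covered by fixing its seed.

For a loss $\ell$ and a vector of decisions $a$, the \emph{realized loss} is
\[
L_\ell(a)=\avg \ell(a_i,\theta_i).
\]
This is the number that a census would reveal. Given distributions $Q_i$ for the means, the corresponding \emph{reported loss} is
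\[
\Lhat_\ell(a)=\avg\int \ell(a_i,x)\,dQ_i(x).
\]

\subsection{Gaussian Data Thinning}

Thinning with training fraction $\epsilon$ \citep{neufeld2024} can be written as follows. Draw $u_i\sim N(0,(1-\epsilon)/\epsilon)$. The rescaled training and test observations
\[
y_i+\sqrt{d_i}\,u_i \qquad\text{and}\qquad y_i-\tfrac{\epsilon}{1-\epsilon}\sqrt{d_i}\,u_i
\]
are independent. Both have mean $\theta_i$, and their variances are $d_i/\epsilon$ and $d_i/(1-\epsilon)$.

\subsection{Motivating Example: Absolute Error}

Test noise adds the same constant to the expected squared error of every candidate. Other losses do not have this property. Let $d_i=0.4$ and $\epsilon=0.6$, so that the test variance is one. Suppose that 60\% of the means equal $0$ and the rest equal $1$. The constant estimators $0$ and $0.4$ have absolute losses $0.40$ and $0.48$. Their expected absolute errors against the test observations are about $0.945$ and $0.891$. Scoring on the test data thus picks the worse estimator with probability tending to one, even though constant estimators have no thinning gap.

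\section{Calibration with Sparse Thinning}\label{sec:calibration}

\subsection{Assumptions and Conventions}

\begin{assumption}[Gaussian direct estimates with known variances]\label{ass:model}
(i) $y_i=\theta_i+\sqrt{d_i}\,z_i$, where $\theta\in\Real^m$ is fixed and the $z_i$ are independent $N(0,1)$ variables. (ii) The $d_i>0$ are known, and units are chosen so that $d_i\le1$.
\end{assumption}

This assumption is in force throughout. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences, and $m$ exceeds an absolute constant. Expectations cover both the survey and our own randomization. We set
\[
b=3\sqrt{\log m},\qquad \Omega=\tfrac19\sqrt{\log m},\qquad \delta=m^{-11/20}.
\]

It is convenient to predict the standardized errors $z_i$ in place of the means. Let $\cP$ be the set of probability measures on $[-b,b]$. A \emph{forecast} is a vector $A=(A_1,\dots,A_m)\in\cP^m$, and we write $A_i\varphi=\int\varphi\,dA_i$. For an input $x\in\Real^m$, the \emph{perfect forecast} $Z(x)$ has as its $i$th component the point mass at $(x_i-\theta_i)/\sqrt{d_i}$, clipped to $[-b,b]$. It depends on $\theta$ and is used only in the analysis.

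A \emph{grouping rule} is a measurable map $\Gamma:\Real^m\times\cP^m\to\{1,\dots,G\}^m$. It sorts the areas into groups, and it may use all the data and the forecast itself. We fix rules $\Gamma_1,\dots,\Gamma_K$ with
\begin{equation}\label{eq:size}
G\le m^{1/4},\qquad \log K\le m^{1/4}.
\end{equation}
Writing $g(k,i)=\Gamma_k(y,A)_i$, we define the calibration error
\[
\Cal(y,A)=\max_{k\le K}\ \sup_{\varphi_1,\dots,\varphi_G}\left|\avg\Big\{\varphi_{g(k,i)}(z_i)-A_i\varphi_{g(k,i)}\Big\}\right|,
\]
where the supremum is over 1-Lipschitz functions on $\Real$. For each rule, this is the size-weighted average over groups of the Wasserstein distance $W_1$ between the realized errors and the average forecast.

\subsection{The Thinning Gap}

\emph{Sparse thinning} gives each area the training fraction $\epsilon_i=2/3$ with probability $\delta$, and $\epsilon_i=1$ otherwise. We draw independent $I_i\sim\mathrm{Bernoulli}(\delta)$ and $u_i\sim N(0,1/2)$, and set
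\begin{equation}\label{eq:thin}
y_i'=y_i+I_i\sqrt{d_i}\,u_i,\qquad t_i=3u_i .
\end{equation}
In a thinned area, $t_i$ is the standardized difference between the training and test observations. Estimators are refitted to $y'$ exactly as if it were the original survey. In particular, they keep the variances $d_i$ and are not told which areas were thinned. Put
\[
z_i'=z_i+I_iu_i,\qquad w_i=\Prob(I_i=1\mid y'),\qquad \lambda=\sqrt{3/2}\;\frac{1-\delta}{\delta}.
\]

\begin{lemma}[Properties of sparse thinning]\label{lem:thin}
\begin{enumerate}
\item[(i)] The laws of $y$ and $y'$ differ by at most $m^{-1/20}$ in total variation.
\item[(ii)] Given $y'$, the pairs $(I_i,t_i)$ are independent across areas, and $\lambda w_ie^{-(z_i')^2/6}=1-w_i$. Given $y'$ and $I_i=1$, we have $t_i\sim N(z_i',3)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The $z_i'$ are independent with law $(1-\delta)N(0,1)+\delta N(0,3/2)$. The $\chi^2$ divergence of this law from $N(0,1)$ is $\delta^2(2/\sqrt3-1)\le\delta^2$. Kullback--Leibler divergence is bounded by $\chi^2$ divergence and adds over areas. Pinsker's inequality then bounds the total variation by $\delta\sqrt m=m^{-1/20}$.

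The triples $(z_i',I_i,t_i)$ are independent across areas, which gives the conditional independence. The density ratio of $N(0,3/2)$ to $N(0,1)$ at $x$ is $\sqrt{2/3}\,e^{x^2/6}$, so Bayes' rule gives the identity for $w_i$. Finally, $u_i$ given $z_i+u_i=x$ has law $N(x/3,1/3)$.
\end{proof}

By part (i), the thinning gap is small for every bounded function of the data. By part (ii), each thinned area provides a noisy measurement of its own error. Given $y'$, however, the thinned areas are a biased sample, because $w_i$ grows with the unknown $|z_i'|$. We next correct for the noise and the selection bias together.

\subsection{The Test Statistic and Its Variance}

Let $\omega_j=\pi j/(2b)$ and $n=\lfloor 2b\Omega/\pi\rfloor$, so that $n$ has order $\log m$. Let $\cT$ be the set of real trigonometric polynomials
\[
\psi(x)=\sum_{0<|j|\le n}c_je^{\ii\omega_jx}\qquad\text{with}\qquad \sup_x|\psi'(x)|\le1 .
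\]
They have period $4b$ and frequencies at most $\Omega$. For $v=(v_1,\dots,v_m)\in\cT^m$, write $v(A)=m^{-1}\sum_iA_iv_i$. The \emph{tests} available at input $x$ and forecast $A$ are
\[
\cV(x,A)=\Big\{\big(\psi_{\Gamma_k(x,A)_i}\big)_{i\le m}:\ k\le K,\ \psi_1,\dots,\psi_G\in\cT\Big\}.
\]
This set is compact and closed under $v\mapsto-v$.

With $\xi\sim N(0,1/3)$, define
\[
H_\omega(t)=\E_\xi\Big[\one\{|\xi|\le\Omega\}\exp\big\{\ii(\omega+\xi)t+\tfrac32(\omega+\xi)^2\big\}\Big],
\qquad
\psi^\sharp(t)=\sum_{0<|j|\le n}c_jH_{\omega_j}(t).
\]
The function $\psi^\sharp$ is real, since $H_{-\omega}=\overline{H_\omega}$. The quadratic term in the exponent undoes the test noise. The average over $\xi$ supplies, approximately, the selection correction $\E e^{\ii\xi x}=e^{-x^2/6}$. Our test statistic is
\begin{equation}\label{eq:T}
T(v)=\frac{\lambda}{m}\sum_{i=1}^mI_i\,v_i^\sharp(t_i).
\end{equation}

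\begin{proposition}[Uniform accuracy on the thinned survey]\label{prop:test}
Assume \eqref{eq:size}. Let $A$ be a forecast computed from $y'$ and independent randomness, and let
\[
\nu=\sup_{v\in\cV(y',A)}\big|T(v)-v(Z(y'))\big|.
\]
Then $\E\nu^2\le Cm^{-1/30}$.
\end{proposition}

The proof is in Appendix~\ref{app:test}.

\subsection{From Thinned Data to Full Data}

Proposition~\ref{prop:test} concerns groups formed from $y'$. Although $y'$ and $y$ have nearly the same law, an unstable estimator may behave quite differently on the two realizations. We therefore use the tests to improve a forecast, in stages. The total possible improvement is bounded, so at a typical stage no test is badly violated.

To measure improvement, identify $A_i$ with its survival function $x\mapsto A_i((x,b])$. Then $\cP^m$ consists of the vectors of nonincreasing $[0,1]$-valued functions on $[-b,b]$. It is a closed convex set in the Hilbert space with inner product
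\[
\langle S,S'\rangle=\avg\int_{-b}^bS_i(x)S_i'(x)(1+x^2)\,dx .
\]
Let $\Pi$ denote projection onto this set. Each area contributes at most $b^3/m$ to the squared distance between two forecasts. For $v\in\cT^m$, set $\dot v_i(x)=v_i'(x)/(1+x^2)$. Integration by parts and the bound $|v_i'|\le1$ give
\begin{equation}\label{eq:dual}
v(A)-v(A')=\langle\dot v,A-A'\rangle,\qquad \|\dot v\|^2\le\pi .
\end{equation}

\begin{algorithm}[H]
\caption{Calibration by Sparse Thinning}\label{alg:main}
\begin{algorithmic}[1]
\Require Direct estimates $y$, variances $d$, grouping rules $\Gamma_1,\dots,\Gamma_K$, integer $R\ge1$
\State Draw $J$ uniformly from $\{0,\dots,R-1\}$ and set $y^{[0]}=y$
\For{$j=1,\dots,J$}
\State Apply \eqref{eq:thin} to $y^{[j-1]}$ with new draws, obtaining $y^{[j]}$ and the statistic $T^{[j]}$ of \eqref{eq:T}
\EndFor
\State Set every $A_i$ to the point mass at $0$
\For{$j=J,\dots,1$}
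\State Choose $v\in\cV(y^{[j]},A)$ to maximize $T^{[j]}(v)-v(A)$, and call the maximum $\mu$
\State Replace $A$ by $\Pi(A+\mu\dot v/\pi)$
\EndFor
\State \Return $A$
\end{algorithmic}
\end{algorithm}

Ties are broken by a fixed measurable rule. Each grouping rule is evaluated on fewer than $R$ perturbed surveys.

\begin{theorem}[Calibration on the full data]\label{thm:cal}
Let the grouping rules satisfy \eqref{eq:size}, and let $A$ be the output of Algorithm~\ref{alg:main}. For every $\theta\in\Real^m$ there is a random variable $\Delta\ge m^{-1}\sum_i(|z_i|-b)_+$ such that
\begin{equation}\label{eq:cal}
\Cal(y,A)\le\frac{C}{\sqrt{\log m}}+\Delta,
\qquad
\E\Delta^2\le C\Big(\frac1R+m^{-1/30}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Define the largest violation of a test by
\[
D(x,A)=\sup_{v\in\cV(x,A)}\big\{v(Z(x))-v(A)\big\}.
\]
By symmetry of $\cV$ and \eqref{eq:dual}, we have $0\le D(x,A)\le\sqrt\pi\,\|A-Z(x)\|$.

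\textit{Step 1: One update.} Let $F_j(x)$ be the random output of the algorithm on input $x$ when $J=j$. Then $F_{j+1}(y)$ is obtained by thinning $y$ to $y'$, computing $A=F_j(y')$ with independent randomness, and updating once. Let $v$ and $\mu$ be the quantities in this last update. Let $\nu$ be as in Proposition~\ref{prop:test}, and write $Z'=Z(y')$. We have
\[
\mu\ge0,\qquad v(Z')-v(A)\ge\mu-\nu,\qquad D(y',A)\le\mu+\nu .
\]
Projection does not increase the distance to $Z'\in\cP^m$. Hence \eqref{eq:dual} gives
\[
\|F_{j+1}(y)-Z'\|^2\le\|A-Z'\|^2-\frac{2\mu(\mu-\nu)}{\pi}+\frac{\mu^2}{\pi}
=\|A-Z'\|^2-\frac{\mu^2-2\mu\nu}{\pi}.
\]
Since $\mu^2-2\mu\nu\ge\mu^2/2-2\nu^2\ge D(y',A)^2/4-5\nu^2/2$, and since $Z(y)$ and $Z'$ agree in every unthinned area,
\begin{equation}\label{eq:step}
\|F_{j+1}(y)-Z(y)\|^2\le\|A-Z'\|^2-\frac{D(y',A)^2}{4\pi}+\nu^2+\frac{b^3}{m}\sum_{i=1}^mI_i .
\end{equation}

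\textit{Step 2: Crossing the thinning gap.} For a fixed input $x$, let
\[
\Psi_j(x)=\E\Big[\|F_j(x)-Z(x)\|^2-\frac{D(x,F_j(x))^2}{4\pi}\Big],
\]
where the expectation is over the randomness of the algorithm. This function takes values in $[0,b^3]$. By Lemma~\ref{lem:thin}(i),
\[
\E\Psi_j(y')\le\E\Psi_j(y)+b^3m^{-1/20}.
\]
Put $\Phi_j=\E\|F_j(y)-Z(y)\|^2$. Taking expectations in \eqref{eq:step} and using Proposition~\ref{prop:test}, we obtain
\[
\Phi_{j+1}\le\E\Psi_j(y')+\E\nu^2+b^3\delta\le\Phi_j-\frac{\E D(y,F_j(y))^2}{4\pi}+Cm^{-1/30}.
\]
The proposition has been applied only to the first thinning, whose input satisfies Assumption~\ref{ass:model} exactly. Later thinnings are simply part of the map $F_j$.

\textit{Step 3: Summing over stages.} We have $\Phi_0\le\E(|z_1|+|z_1|^3/3)\le2$ and $\Phi_R\ge0$. Summing over $j<R$ shows that the output $A=F_J(y)$ satisfies
\[
\E D(y,A)^2\le\frac{8\pi}{R}+Cm^{-1/30}.
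\]

\textit{Step 4: Lipschitz functions.} The restriction of a 1-Lipschitz function $\varphi$ to $[-b,b]$ extends by reflection to a 1-Lipschitz function of period $4b$. The Jackson kernel for this period is a nonnegative trigonometric polynomial of degree at most $n$, with unit mass and first absolute moment at most $Cb/n$ \citep[Chapter~7]{devore1993}. Convolution with it does not increase Lipschitz constants. Thus, on $[-b,b]$, the function $\varphi$ is within $Cb/n\le C/\sqrt{\log m}$ of a constant plus an element of $\cT$. Constants cancel in the definition of $\Cal$, and clipping $z_i$ changes $\varphi(z_i)$ by at most $(|z_i|-b)_+$. The first inequality in \eqref{eq:cal} therefore holds with
\[
\Delta=D(y,A)+\avg(|z_i|-b)_+ .
\]
The second follows from Step 3 and $\E(|z_1|-b)_+^2\le Cm^{-4}$.
\end{proof}

\section{Loss-Based Validation with Sparse Thinning}\label{sec:loss}

We now choose the grouping rules. In this section $\Delta$ is the variable from Theorem~\ref{thm:cal} for the rules in use, and
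\[
\eta=C_0\Big(\frac1{\sqrt{\log m}}+\Delta\Big),\qquad \eta_0=\frac{2C_0}{\sqrt{\log m}},
\]
where $C_0$ is a sufficiently large absolute constant. By \eqref{eq:cal} and Markov's inequality,
\begin{equation}\label{eq:eta}
\E\eta^2\le C\Big(\frac1R+\frac1{\log m}\Big),
\qquad
\Prob(\eta>\eta_0)\le C\Big(\frac1R+m^{-1/30}\Big)\log m .
\end{equation}

At resolution $1/\sqrt{\log m}$ there are far fewer distinct forecasts than areas. This allows us to group the areas by their entire forecast distribution.

\begin{lemma}[Rounding]\label{lem:round}
\begin{enumerate}
\item[(i)] There is a measurable map $A_i\mapsto\tilde A_i$ from $\cP$ to itself that takes at most $m^{0.07}$ values and satisfies $W_1(A_i,\tilde A_i)\le C/\sqrt{\log m}$.
\item[(ii)] On the set of 1-Lipschitz functions on $[-b,b]$ that vanish at $-b$, there is a measurable map $\varphi\mapsto\tilde\varphi$ into the same set that takes at most $m^{0.07}$ values and satisfies $\sup|\varphi-\tilde\varphi|\le C/\sqrt{\log m}$.
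\end{enumerate}
\end{lemma}

These are standard covering bounds. A proof is in Appendix~\ref{app:round}.

\subsection{All Losses at Once}

Let $\mathcal L_B$ be the set of losses $\ell:[-B,B]\times\Real\to\Real$ that are 1-Lipschitz in each argument. It includes absolute error, quantile losses, capped errors, and $|p(a)-p(\theta)|$ for any 1-Lipschitz payment formula $p$. Given $Q_i$, the \emph{Bayes decision} $a_i^\ell$ is the smallest minimizer of $a\mapsto\int\ell(a,x)\,dQ_i(x)$ on $[-B,B]$.

\begin{theorem}[Simultaneous validation and decision]\label{thm:all}
Let $B\le m^{1/20}$. Let $\hat\theta_1,\dots,\hat\theta_K$ be any estimators with values in $[-B,B]^m$, where $\log K\le m^{1/4}$. From $y$ and at most $R$ refits of each estimator, one can construct distributions $Q_1,\dots,Q_m$ with the following properties. They hold for every $\theta\in[-B,B]^m$, with a single $\eta$ that satisfies \eqref{eq:eta}.
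\begin{enumerate}
\item[(i)] \emph{Validation.} For all $\ell\in\mathcal L_B$ and all $k$,
\[
\big|\Lhat_\ell(\hat\theta_k(y))-L_\ell(\hat\theta_k(y))\big|\le\eta .
\]
\item[(ii)] \emph{Decision.} For all $\ell\in\mathcal L_B$,
\[
\big|\Lhat_\ell(a^\ell)-L_\ell(a^\ell)\big|\le\eta,
\qquad
L_\ell(a^\ell)\le\min_{k\le K}L_\ell(\hat\theta_k(y))+2\eta .
\]
\item[(iii)] \emph{Coverage.} For all $\alpha\in(0,1)$ and $\tau>0$, the closed equal-tailed $1-\alpha$ intervals of the $Q_i$, widened by $\tau$ on each side, contain $\theta_i$ in at least a fraction $1-\alpha-\eta/\tau$ of the areas.
\end{enumerate}
\end{theorem}

\begin{proof}
All rounding of real numbers is toward zero. Let $\tilde y_i$ be $y_i$, clipped to $[-B-b,B+b]$ and rounded to a multiple of $1/b$. Let $\tilde s_i$ be $\sqrt{d_i}$ rounded to a multiple of $1/b^2$. Let $\tilde a_{k,i}$ be $\hat\theta_{k,i}(y)$ rounded to a multiple of $1/b$. Rule $\Gamma_k$ groups the areas by the value of
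\[
(\tilde y_i,\ \tilde s_i,\ \tilde A_i,\ \tilde a_{k,i}).
\]
There are at most $Cm^{0.17}\log^2m\le m^{1/4}$ possible values, so \eqref{eq:size} holds. Run Algorithm~\ref{alg:main}, and let $Q_i$ be the law of $\tilde y_i-\tilde s_iX$ with $X\sim\tilde A_i$. Then $Q_i$ is constant within the groups of every rule.

Since $\theta_i=y_i-\sqrt{d_i}z_i$ and $|y_i|\le B+|z_i|$,
\[
|\theta_i-(\tilde y_i-\tilde s_iz_i)|\le\frac2b+2(|z_i|-b)_+ .
\]
Take any 1-Lipschitz functions $\varphi_1,\dots,\varphi_G$. If $(\tilde y,\tilde s)$ is the value shared by group $g$, then $x\mapsto\varphi_g(\tilde y-\tilde sx)$ is also 1-Lipschitz. Theorem~\ref{thm:cal} and Lemma~\ref{lem:round}(i) therefore give, for all $k$ and all such functions,
\begin{equation}\label{eq:groups}
\left|\avg\Big\{\varphi_{g(k,i)}(\theta_i)-Q_i\varphi_{g(k,i)}\Big\}\right|\le\frac{C}{\sqrt{\log m}}+3\Delta\le\eta-\frac2b .
\end{equation}
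In particular, $|\Lhat_\ell(a)-L_\ell(a)|\le\eta-2/b$ whenever the decision vector $a$ is constant within the groups of some rule.

This applies to $\tilde a_k$. Replacing $\tilde a_k$ by $\hat\theta_k(y)$ changes each of $L_\ell$ and $\Lhat_\ell$ by at most $1/b$, which proves (i). It also applies to $a^\ell$, because $a_i^\ell$ is a function of $Q_i$. Hence
\[
L_\ell(a^\ell)\le\Lhat_\ell(a^\ell)+\eta\le\Lhat_\ell(\hat\theta_k(y))+\eta\le L_\ell(\hat\theta_k(y))+2\eta,
\]
which proves (ii).

For (iii), let $\varphi_g(x)$ be the distance from $x$ to the unwidened interval of group $g$, capped at $\tau$. Its mean under $Q_i$ is at most $\alpha\tau$. It equals $\tau$ at any $\theta_i$ that the widened interval misses. Now apply \eqref{eq:groups}.
\end{proof}

\begin{remark}
By Kantorovich duality, part (i) says that the empirical distribution of the pairs $(\hat\theta_{k,i},\theta_i)$ is recovered to within $\eta$ in Wasserstein distance. This distribution is the scatterplot of estimates against census values, with the area labels removed. The proof of (ii) also shows that $a^\ell$ competes with every decision vector that is constant within the groups of a rule, including one chosen with knowledge of $\theta$.
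\end{remark}

\subsection{A Loss Fixed in Advance}

The range restriction prevents a loss chosen in hindsight from singling out individual areas. It can be dropped when the loss is specified beforehand.

\begin{theorem}[Validation and selection with unbounded means]\label{thm:fixed}
Let $\mathcal A$ be any measurable space of actions. Let $\ell:\mathcal A\times\Real\to\Real$ be measurable and 1-Lipschitz in its second argument. Let $a_1,\dots,a_K:\Real^m\to\mathcal A^m$ be measurable decision rules, where $\log K\le m^{1/4}$. From $y$ and at most $R$ refits of each rule, one can construct $Q_1,\dots,Q_m$ such that, for every $\theta\in\Real^m$,
\[
\max_{k\le K}\big|\Lhat_\ell(a_k(y))-L_\ell(a_k(y))\big|\le\eta,
\]
where $\eta$ satisfies \eqref{eq:eta}. The rule with the smallest reported loss has realized loss at most $\min_kL_\ell(a_k(y))+2\eta$.
\end{theorem}

\begin{proof}
The function
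\[
\varphi_{k,i}(x)=\ell\big(a_{k,i}(y),\,y_i-\sqrt{d_i}\,x\big)-\ell\big(a_{k,i}(y),\,y_i+\sqrt{d_i}\,b\big)
\]
is 1-Lipschitz and vanishes at $-b$. Let $\Gamma_k$ group the areas by $\tilde\varphi_{k,i}$ from Lemma~\ref{lem:round}(ii), and run Algorithm~\ref{alg:main}. Let $Q_i$ be the law of $y_i-\sqrt{d_i}X$ with $X\sim A_i$. Then
\[
L_\ell(a_k(y))-\Lhat_\ell(a_k(y))=\avg\big\{\varphi_{k,i}(z_i)-A_i\varphi_{k,i}\big\}.
\]
Extend $\tilde\varphi_{k,i}$ by constants outside $[-b,b]$. Substituting it for $\varphi_{k,i}$ changes the right side by at most $C/\sqrt{\log m}+\Delta$. The resulting expression is at most $\Cal(y,A)$ in absolute value. The claim about selection follows by using the bound twice.
\end{proof}

\subsection{Intervals with Guaranteed Realized Coverage}

Suppose that each candidate assigns a nonempty closed interval to every area. The candidates might be the credible intervals of several models at several nominal levels, and none of the models need be correct. The \emph{realized coverage} of a candidate is the fraction of areas whose interval contains $\theta_i$.

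\begin{corollary}[Coverage at nearly the best candidate length]\label{cor:int}
Let $0<\gamma<\alpha<1$. Consider at most $\exp(m^{1/4})$ measurable interval rules. From their full-data fits and at most $R$ refits of each, one can construct intervals with the following properties. For every $\theta\in\Real^m$, with probability at least $1-C(R^{-1}+m^{-1/30})\log m$:
\begin{enumerate}
\item[(i)] their realized coverage is at least $1-\alpha$;
\item[(ii)] their mean length exceeds that of any candidate with realized coverage at least $1-\alpha+\gamma$ by at most $C/(\gamma\sqrt{\log m})$.
\end{enumerate}
\end{corollary}

\begin{proof}
Put $\tau=2\eta_0/\gamma$. Apply Theorem~\ref{thm:fixed} with the loss equal to the distance from $\theta_i$ to the interval, capped at $\tau$. Accept a candidate if its reported loss is at most $(\alpha-\gamma/2)\tau$. Return the accepted candidate of least mean length, widened by $\tau$ on each side. If none is accepted, return $\Real$ in every area.

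Suppose that $\eta\le\eta_0=\gamma\tau/2$. An accepted candidate then has realized loss at most $\alpha\tau$, which gives (i). A candidate with realized coverage at least $1-\alpha+\gamma$ has realized loss at most $(\alpha-\gamma)\tau$. It is therefore accepted, which gives (ii). The probability bound is \eqref{eq:eta}.
\end{proof}

\section{The Tradeoff between Refits and Accuracy}\label{sec:lower}

A \emph{validator with $R$ refits} observes $y$ and $\hat\theta(y)$. It may evaluate $\hat\theta$ at $R$ further points of $\Real^m$, chosen adaptively and with randomization, and it then reports a number $\Lhat$. It need not use thinning.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $d_i=1$ for all $i$, let $B=m^{1/20}$, and let $L$ be the realized absolute loss.
\begin{enumerate}
\item[(i)] For every $R\ge1$ and every validator with $R$ refits, there are an estimator $\hat\theta$ with values in $[-B,B]^m$ and a vector $\theta\in[-B,B]^m$ such that
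\[
\Prob\left\{\big|\Lhat-L(\hat\theta(y))\big|\ge c\Big(\frac1{\sqrt R}+\frac1{\sqrt{\log m}}\Big)\right\}\ge\frac15 .
\]
\item[(ii)] There are two constant estimators $\hat\theta_+,\hat\theta_-\in[-B,B]^m$ such that every possibly randomized estimator $\check\theta$ satisfies
\[
\sup_{\theta\in[-B,B]^m}\E\Big[L(\check\theta(y))-\min\big\{L(\hat\theta_+),L(\hat\theta_-)\big\}\Big]\ge\frac{c}{\sqrt{\log m}} .
\]
\end{enumerate}
\end{theorem}

Appendix~\ref{app:log} proves (ii) and the logarithmic term of (i), which suffices for (i) when $R>\log m$. That argument follows the usual pattern of deconvolution lower bounds \citep{carroll1988}, and the logarithmic term of (i) is essentially the bound of \citet{cai2011}. Appendix~\ref{app:refits} treats $R\le\log m$.

Together with Theorems~\ref{thm:all} and~\ref{thm:fixed}, this shows that the minimax mean squared error for validating absolute loss with $R$ refits has order
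\[
\frac1R+\frac1{\log m}.
\]
The first term is the cost of knowing the estimator only through its outputs. The second is the cost of observing the means through Gaussian noise, and it is present even for constant estimators. The thinning gap adds no term of comparable size.

\section{Discussion and Future Work}\label{sec:discussion}

With a common training fraction, every area must give up the same share of its information. Sparse thinning takes a large share from a few areas. The survey then keeps nearly the same distribution, while the test components are precise enough to reveal more than first moments. Restoring the data in stages turns these tests into statements about the published fit.

Several limitations remain. The constants are large, the method is randomized, and we report no numerical experiments. We make no claim that Algorithm~\ref{alg:main} is accurate with a few hundred areas. Its guarantees are averages over areas and do not apply to an individual area. The logarithmic rate cannot be improved for absolute error in the worst case, but we do not claim that it is optimal for smooth losses such as squared error. We have also not shown that the term $R^{-1/2}$ is necessary for competing with the best candidate.

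Finally, our deconvolution step uses exact Gaussianity and known variances. Determining the best attainable resolution when the $d_i$ are estimated is the most important step toward practical use.

\newpage
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:test}: Accuracy of the Test Statistic}\label{app:test}

\begin{proof}
Write $\E'$ for expectation given $(y',A)$. The additional conditioning on $A$ does not change the law in Lemma~\ref{lem:thin}(ii), and it makes $\cV=\cV(y',A)$ nonrandom.

For $\psi\in\cT$, Parseval's identity gives $\sum_j|c_j|^2\omega_j^2\le1$. Hence $|c_j|\le b$, and by Cauchy--Schwarz,
\[
\sup_x|\psi(x)|\le\Big(\sum_{j\ne0}\omega_j^{-2}\Big)^{1/2}\le2b .
\]
We bound $\nu$ by the sum of three terms.

\paragraph{Clipping.} The difference between $v(Z(y'))$ and $m^{-1}\sum_iv_i(z_i')$ is at most $4b$ in absolute value. It vanishes unless $\max_i|z_i'|>b$, an event of probability at most $me^{-b^2/3}=m^{-2}$. Its supremum over $v$ has second moment at most $16b^2m^{-2}$.

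\paragraph{Bias.} If $t\sim N(x,3)$, then $\E\exp(\ii\omega t+\frac32\omega^2)=e^{\ii\omega x}$ for every real $\omega$. Therefore
\[
\E H_\omega(t)=e^{\ii\omega x}\big\{e^{-x^2/6}-r(x)\big\},
\qquad
r(x)=\E_\xi\big[\one\{|\xi|>\Omega\}e^{\ii\xi x}\big],
\]
and $|r(x)|\le e^{-3\Omega^2/2}=m^{-1/54}$. By Lemma~\ref{lem:thin}(ii),
\[
\E'\big[\lambda I_i\psi^\sharp(t_i)\big]=\psi(z_i')\big\{1-w_i-\lambda w_ir(z_i')\big\}.
\]
With $\bar w=m^{-1}\sum_iw_i$, it follows that
\[
\sup_{v\in\cV}\Big|\E'T(v)-\avg v_i(z_i')\Big|\le2b\,(1+\lambda m^{-1/54})\,\bar w .
\]
Jensen's inequality gives $\E\bar w^2\le\E(m^{-1}\sum_iI_i)^2\le\delta^2+\delta/m\le2\delta^2$. Since $\lambda\delta\le2$, the bias term has second moment at most $Cb^2m^{-1/27}$.

\paragraph{Fluctuation.} For independent real variables $X_i$ and a fixed set $\Sigma\subset\{-1,1\}^m$,
\begin{equation}\label{eq:max}
\E\max_{\sigma\in\Sigma}\Big|\sum_i\sigma_i(X_i-\E X_i)\Big|^2\le C\log(2|\Sigma|)\sum_i\E X_i^2 .
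\end{equation}
Indeed, symmetrization replaces $X_i-\E X_i$ by $2\varepsilon_iX_i$, where the $\varepsilon_i$ are independent random signs. Given the $X_i$, Hoeffding's inequality and a union bound then give \eqref{eq:max}.

Let $X_{ij}=I_iH_{\omega_j}(t_i)$. Since $|\omega_j|\le\Omega$, we have $|X_{ij}|\le I_ie^{6\Omega^2}=I_im^{2/27}$. The bound $|c_j|\le b$ gives
\[
\sup_{v\in\cV}|T(v)-\E'T(v)|\le\frac{\lambda b}{m}\sum_{0<|j|\le n}M_j,
\qquad
M_j=\max_{k\le K}\sum_{g=1}^G\Big|\sum_{i:\,\Gamma_k(y',A)_i=g}(X_{ij}-\E'X_{ij})\Big|.
\]
Now $M_j$ is at most the sum of the corresponding expressions for the real and imaginary parts. Each of these is a maximum of the form in \eqref{eq:max}, over the at most $K2^G$ sign vectors that are constant within the groups of some rule. Applying \eqref{eq:max} conditionally and using \eqref{eq:size}, we obtain
\[
\E M_j^2\le Cm^{1/4}\cdot m\delta\cdot m^{4/27}.
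\]
The fluctuation term therefore has second moment at most
\[
Cb^2n^2\,\frac{m^{1/4+4/27}}{m\delta}\le C(\log m)^3\,m^{1/4+4/27-9/20}\le Cm^{-1/20}.
\]
All three second moments are at most $Cm^{-1/30}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}: Rounding}\label{app:round}

\begin{proof}
Let $q=\lfloor(\log m)/20\rfloor$, and let $x_l=-b+2bl/q$ for $0\le l\le q$. Then $4^q\le m^{0.07}$ and $4b/q\le C/\sqrt{\log m}$.

For (i), replace the distribution function $F$ by $\lfloor qF(x_l)\rfloor/q$ on each $[x_l,x_{l+1})$, keeping the value $1$ at $b$. There are at most $\binom{2q}{q}\le4^q$ such nondecreasing step functions. The $L^1$ distance between the two distribution functions, which equals $W_1$, is at most $4b/q$.

For (ii), round each $\varphi(x_l)$ down to a multiple of $2b/q$ and interpolate linearly. Every slope is $-1$, $0$ or $1$, so there are at most $3^q$ possible results. The error is at most $4b/q$.
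\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}: The Logarithmic Term}\label{app:log}

\paragraph{Two distributions with different medians.} Let $\chi\not\equiv0$ be smooth, even, nonnegative and supported in $[-1/2,1/2]$. Let $p_0$ be the probability density proportional to the square of its Fourier transform. Then $p_0$ is even and decays faster than any power. Its Fourier transform $\hat p_0$ is proportional to $\chi*\chi$, so it is nonnegative and supported in $[-1,1]$. Define the densities
\[
p_\pm(x)=p_0(x)(1\pm\sin2x),
\]
and put $\rho_s(a)=\int|a-x|\,p_s(x)\,dx$ for $s\in\{0,+,-\}$.

Fourier inversion gives $p_0(x)\sin2x=(2\pi)^{-1}\int\hat p_0(\omega)\sin\{(2+\omega)x\}\,d\omega$. Integrating in $x$ and using the Riemann--Lebesgue lemma, we find
\[
\rho_+'(0)=-2\int_0^\infty p_0(x)\sin2x\,dx=-\frac1\pi\int_{-1}^1\frac{\hat p_0(\omega)}{2+\omega}\,d\omega<0 .
\]
Moreover $\rho_+(0)=\rho_0(0)$, $\rho_-(-a)=\rho_+(a)$, and $\rho_+(a)+\rho_-(a)=2\rho_0(a)\ge2\rho_0(0)$. Hence there are constants $a_0,c_0>0$ with
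\begin{equation}\label{eq:sep}
\rho_+(a_0)=\rho_-(-a_0)=\rho_0(0)-c_0,
\qquad
\rho_-(a_0)\ge\rho_0(0)+c_0 .
\end{equation}

Let $\hat\theta_\pm$ have all coordinates equal to $\pm a_0/b$. Draw a uniform sign $s$, and then draw $X_1,\dots,X_m$ independently from $p_s$. Let $\theta_i$ be $X_i/b$, clipped to $[-B,B]$. By the decay of $p_0$, any clipping occurs with probability $O(m^{-2})$.

\paragraph{The survey does not reveal the sign.} Without clipping, $y_i$ has density $f_0+sf_1$ given $s$, where
\[
f_0(y)=\int p_0(x)\phi(y-x/b)\,dx,\qquad f_1(y)=\int p_0(x)\sin(2x)\,\phi(y-x/b)\,dx,
\]
and $\phi$ is the standard normal density. The Fourier transform of $f_1$ vanishes on $[-b,b]$ and is bounded in modulus by $e^{-\omega^2/2}$. Thus $\sup|f_1|\le e^{-b^2/2}=m^{-9/2}$. Also $|f_1|\le f_0$, and $f_0$ has bounded second moment. Splitting the integral at $|y|=m^{3/2}$ gives $\int|f_1|\le Cm^{-3}$. For either sign, the law of $y$ is therefore within $Cm^{-2}$ of $f_0^{\otimes m}$ in total variation.

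\paragraph{Validation.} Given $s$, the quantity $bL(\hat\theta_+)$ converges in probability to $\rho_s(a_0)$. By \eqref{eq:sep}, an estimate with error below $c_0/(2b)$ would identify $s$, outside an event of vanishing probability. No test identifies $s$ with probability above $1/2+Cm^{-2}$, and refits of a constant estimator carry no information. So the error is at least $c_0/(2b)$ with probability at least $1/2-o(1)$ under the prior. The same then holds for some fixed $\theta\in[-B,B]^m$.

\paragraph{Competing with the better candidate.} Fix an area $i$. Given $(s,X_i)$, the law of $y_i$ is within $|X_i|/b$ of $N(0,1)$ in total variation. The other observations are conditionally independent of $y_i$, and their law is within $Cm^{-2}$ of $f_0^{\otimes(m-1)}$. So the joint law of $(X_i,y)$ is within $C/b$ of a law under which $X_i\sim p_0$ is independent of $y$.

Let $[x]$ denote clipping to $[-U,U]$, where the constant $U$ is chosen so that $\E|[X_i]|\ge\rho_0(0)-c_0/4$. Under independence, zero is a best predictor of the symmetric variable $[X_i]$ in absolute error. Hence
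\[
b\,\E|\check\theta_i-\theta_i|\ge\E\big|[b\check\theta_i]-[X_i]\big|\ge\rho_0(0)-\frac{c_0}{4}-\frac{2UC}{b}\ge\rho_0(0)-\frac{c_0}{2}.
\]
On the other hand, \eqref{eq:sep} gives $b\,\E L(\hat\theta_s)\le\rho_0(0)-c_0$, since clipping only moves $\theta_i$ toward $sa_0/b$. The average excess loss under the prior is thus at least $c_0/(2b)$. This proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm:lower}: The Number of Refits}\label{app:refits}

Let $R\le\log m$. We construct a random estimator with at least $2R$ modes of behavior, each depending on a separate part of $\theta$. The validator will often fail to revisit the mode used at $y$.

\paragraph{Construction.} Let $p$ be a power of two with $2R\le p<4R$. Split the first $pq$ areas into $q=\lfloor m/p\rfloor$ blocks of size $p$. Let $h_1,\dots,h_p$ be an orthonormal Hadamard basis of $\Real^p$, with entries $\pm p^{-1/2}$. Let $P_r$ project each block onto $h_r$ and set the leftover coordinates to zero. The ranges of the $P_r$ are mutually orthogonal.

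Draw $\theta\sim N(0,I_m)$ and independent uniform signs $s_1,\dots,s_p$. Partition $\Real^m$ into cubes of a small side length, to be chosen below. Give each cube an independent uniform label in $\{1,\dots,p\}$, and let $r(x)$ be the label at $x$. Define
\[
V(x)=s_{r(x)}\operatorname{sign}\big\{P_{r(x)}(x/2-\theta)\big\},
\]
with signs taken coordinatewise and $\operatorname{sign}(0)=0$. Let $\hat\theta(x)$ be $x+bV(x)$, clipped to $[-B,B]^m$. Each realization of $\theta$, the signs and the labels defines a deterministic measurable estimator.

The vector $e=y/2-\theta$ has law $N(0,I_m/2)$ and is independent of $y$, and $z=y/2+e$. Write $r_0=r(y)$. Almost surely, $V(y)$ has entries $\pm1$ on the first $pq$ areas and lies in the range of $P_{r_0}$. If all $|\theta_i|$ and $|z_i|$ are at most $b$, then no clipping occurs at $y$, and
\begin{equation}\label{eq:lossid}
mL(\hat\theta(y))=\sum_{i=1}^m|z_i+bV_i(y)|
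=bpq+\tfrac12V(y)^\top y+\sum_{i>pq}|z_i|+s_{r_0}\|P_{r_0}e\|_1 .
\end{equation}
Here $\|P_{r_0}e\|_1$ is $\sqrt p$ times a sum of $q$ independent absolute $N(0,1/2)$ variables, each with mean $\pi^{-1/2}>1/2$. So $\|P_{r_0}e\|_1\ge q\sqrt p/2\ge m/(4\sqrt p)$ with probability $1-o(1)$.

\paragraph{The mode is often not revisited.} Let $\mathcal E$ be the event that no queried point other than $y$ has label $r_0$. First consider an idealized experiment in which each distinct point receives a new independent label when first visited. There, $\Prob(\mathcal E)\ge(1-1/p)^R\ge1/2$. Couple it to the actual experiment by using the same sequence of new labels. The two agree unless two distinct points visited in the idealized run share a cube. That run visits at most $R+1$ points and does not depend on the cubes, so this probability tends to zero with the side length. Choose the side length so that $\Prob(\mathcal E)\ge0.45$.

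\paragraph{A symmetry.} Negate both $s_{r_0}$ and $P_{r_0}e$. Keep fixed $y$, the labels, the other signs, the component $e-P_{r_0}e$, and the randomness of the validator, and redefine $\theta=y/2-e$. This involution preserves the joint law. It leaves $\hat\theta(y)$ unchanged, and also $\hat\theta(x)$ whenever $r(x)\ne r_0$. It therefore preserves $\mathcal E$, and on $\mathcal E$ it preserves $\Lhat$. In \eqref{eq:lossid} it negates the last term and fixes the others.

Intersect $\mathcal E$ with the event that $\|P_{r_0}e\|_1\ge m/(4\sqrt p)$ and that all $|\theta_i|$ and $|z_i|$ are at most $b$, both before and after the involution. The intersection is invariant and has probability at least $0.4$. On it, paired outcomes have the same reported loss, while their realized losses differ by at least $1/(2\sqrt p)$. Hence
\[
\Prob\Big\{\big|\Lhat-L(\hat\theta(y))\big|\ge\frac{1}{8\sqrt R},\ \ \max_i|\theta_i|\le b\Big\}\ge\frac15 .
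\]
Conditioning on $\theta$, the signs and the labels yields a fixed pair $(\hat\theta,\theta)$ with the required property. \qed

\end{document}
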